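# Return Times and Dual Growth Determine the Worst-Case Utility-Delay Tradeoff Under Markov Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic network optimization driven by a countable Markov chain whose return time $T$ has a finite second moment. Huang and Neely showed that Max-Weight then comes within $O(1/V)$ of the optimal cost with average backlog $O(V)$. For every such chain with at least two states, we determine how far causal policies can lower this backlog, in the worst case over networks whose dual function has a unique maximizer and a given growth around it. Up to constants, the answer is the time at which a scalar nonlinear renewal recursion reaches zero. A Max-Weight rule that uses the network statistics attains this order, and a one-queue network shows that no causal policy does better. For power-law growth we give a closed form. It follows that, with a unique maximizer, backlog $o(V)$ is always achievable, but no fixed $o(V)$ rate holds for all chains. Backlog $O(\log V)$ is achievable in all locally polyhedral networks if and only if $T$ has an exponential tail. Backlog $O(\sqrt V)$ is achievable in all networks with quadratic growth if and only if $\Pr\{T>n\}=O(n^{-3})$.

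**Index Terms:** Queueing, Max-Weight, Lyapunov analysis, lower bounds, renewal theory

## I. Introduction

This paper determines how much backlog a controlled network may need in order to run within $1/V$ of its optimal cost, when its randomness comes from a given Markov chain. The setting is that of Huang and Neely [1]. In each slot, a controller sees the state of a countable Markov chain and picks an action. The action fixes a cost and the arrivals and services of $r$ queues. It is proved in [1] that the quadratic Lyapunov algorithm (QLA, or Max-Weight) has cost gap $O(1/V)$ and average backlog $O(V)$ if the return time $T$ of the chain has a finite second moment. As in [1], we measure delay by average backlog.

Better tradeoffs are known when the randomness has short memory. Berry and Gallager [2] proved an $\Omega(\sqrt V)$ bound for strictly convex power costs. Neely obtained $O(\sqrt V\log V)$ for multi-user downlinks [3] and $\Theta(\log V)$ for flow control [4]. For one memoryless queue, the orders $\log V$, $\sqrt V$ and $V$ all occur [5], [6]. For general networks with a unique Lagrange multiplier, the FQLA algorithm [7] discards a small fraction of the packets. Its backlog is $O(\log^2V)$ if the dual function is locally polyhedral, and $O(\sqrt V\log^2V)$ if it is locally smooth.

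Less is known for general chains. The introduction of [1] states that the $O(\log^2V)$ bound of FQLA extends to Markov dynamics. However, the supporting results in [7], [8] require a finite state space, or convergence to steady state that is uniform over the past. A second moment gives neither. Work on heavy tails has found loss rates of uncontrolled finite buffers [9], [10] and conditions for finite mean delay under Max-Weight [11]. We know of no earlier result that gives the optimal tradeoff for an arbitrary chain.

We prove matching upper and lower bounds for every chain allowed in [1] that has at least two states. No regularity of the tail of $T$ is needed. The bounds concern causal policies, and the worst case over networks with a unique multiplier and a given dual growth. When the dual function falls off like the $\kappa$-th power of the distance to its maximizer, the answer is an explicit function $F_\kappa(V)$ of the law of $T$, up to constant factors in the backlog and in $V$. This has three consequences.

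1. With a unique multiplier, the $O(V)$ of [1] can always be lowered to $o(V)$. It cannot be lowered to any fixed $o(V)$ rate, even for one queue with two actions.
2. Each of the laws $\log V$, $\log^2V$ and $\sqrt V$ is equivalent to a tail condition on $T$. In particular, if the discard rate must be $O(1/V)$, the statement about FQLA does not hold for all chains allowed in [1].
3. Memory and curvature can together cost a factor $\log\log V$ more than either costs alone.

Our upper bound builds on the renewal-cycle drift argument of [1] and on the use of the multiplier as an offset in [7]. Nonlinear weights appear in [3], [4], and weights that vanish at an empty queue are central in [12]. Our recursion is an analogue, for general return times, of the birth-death optimality equation in [13]. The effect of one long excursion is familiar from [9], [10]. The formula for $F_\kappa$ also accounts for sequences of shorter ones.

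Section II fixes notation and Section III gives the model. Section IV introduces the recursion and the algorithm. Section V proves the matching bounds, and Section VI derives the consequences.

## II. Notations

Bold symbols are vectors in $\mathbb R^r$, $\|\cdot\|$ is the maximum norm, and $\succeq$ is the entrywise order. We write $[x]^+=\max(x,0)$. Logarithms are natural. The positive constants $c$ and $C$ may change from line to line. They may depend on the chain and the network, but never on $V$.

## III. System Model

### A. Network State

The state $S(t)$ is an irreducible, aperiodic, positive recurrent Markov chain on a countable set with at least two elements. Its stationary law is $\pi$, and $S(0)$ is any fixed state. We make the assumption of [1] throughout.

**Assumption 1.** There is a state $s_1$ whose hitting time from every state, including its own return time $T$, has a finite second moment.

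Let $\overline T=\mathbb E\,T=1/\pi_{s_1}$. The variable $T$ is not constant, since the chain is aperiodic and has a second state. Define a random variable $R$ by
$$\Pr\{R=k\}=\Pr\{T\ge k\}/\overline T,\qquad k=1,2,\dots$$
Its mean $\overline R=(\mathbb E\,T^2+\overline T)/(2\overline T)$ is finite. For $v\ge1$, define the quantile
$$\tau(v)=\min\{n\ge1:\Pr\{R>n\}\le1/v\}.$$
The definition and Markov's inequality give
$$\Pr\{R\ge\tau(v)\}\ge1/v,\qquad \tau(v)\le\overline Rv.\tag{1}$$

Let $t_0<t_1<\cdots$ be the visits to $s_1$. The cycle lengths $T_k=t_{k+1}-t_k$ are independent copies of $T$. The mean number of visits to a state $s$ in one cycle is $\overline T\pi_s$ [14, Ch. 5].

### B. The Cost, Traffic, and Service

In state $s$, the controller picks $x$ from a compact set $\mathcal X^{(s)}$. It pays $f(s,x)$, and queue $j$ receives arrivals $A_j(s,x)\ge0$ and service $\mu_j(s,x)\ge0$. These functions are continuous in $x$ and bounded in magnitude by a constant $\delta$. Their values in slot $t$ are written $f(t)$, $A_j(t)$ and $\mu_j(t)$. As in [1], we assume slackness: some randomized choice of action in each state makes the stationary mean of every $A_j-\mu_j$ negative.

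### C. Queueing, Average Cost, and the Optimal Backlog

The queues start empty and obey
$$q_j(t+1)=[q_j(t)-\mu_j(t)]^++A_j(t).\tag{2}$$
Thus each queue moves by at most $\delta$ per slot. Policies are causal. They may use the past, the current state, independent randomization and all the statistics. Put
$$f_{av}=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb Ef(t),\qquad \overline q=\limsup_{n\to\infty}\frac1n\sum_{t<n}\sum_j\mathbb E\,q_j(t).$$
Let $f^*$ be the infimum of $f_{av}$ over policies with $\overline q<\infty$. We study the optimal backlog
$$Q^*(V)=\inf\{\overline q:\ f_{av}\le f^*+1/V\},\qquad V\ge1.$$

Our one-queue lower bound also covers policies that discard packets for free. Such a policy subtracts an amount $d(t)\ge0$ from the right side of (2), leaving it nonnegative. Its *discard rate* is $\limsup_n\frac1n\sum_{t<n}\mathbb E\,d(t)$. The benchmark $f^*$ is unchanged.

## IV. The Deterministic Recursion and Tapered QLA

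### A. Growth of the Dual Function

For $\boldsymbol\gamma\succeq\mathbf 0$, let
$$g_s(\boldsymbol\gamma)=\min_{x\in\mathcal X^{(s)}}\Big\{f(s,x)+\sum_j\gamma_j[A_j(s,x)-\mu_j(s,x)]\Big\},\qquad g=\sum_s\pi_sg_s .$$
Each $g_s$ is concave and is $\delta$-Lipschitz in each coordinate. Theorem 1 of [1] states that $\max g=f^*$ under slackness. Write $D(\boldsymbol\gamma)=f^*-g(\boldsymbol\gamma)\ge0$.

A *growth function* is a convex, Lipschitz, strictly increasing function $G$ on $[0,1]$ with $G(0)=0$ and $G(1)=1$. A network *has growth $G$* if there are a maximizer $\boldsymbol\gamma^*$ of $g$ and positive constants $L$ and $\Gamma\ge\|\boldsymbol\gamma^*\|$ such that
$$D(\boldsymbol\gamma)\ge L\,G\big(\|\boldsymbol\gamma-\boldsymbol\gamma^*\|/\Gamma\big)\quad\text{for }\boldsymbol\gamma\succeq\mathbf0,\ \|\boldsymbol\gamma-\boldsymbol\gamma^*\|\le\Gamma .$$
Convexity of $D$ along rays from $\boldsymbol\gamma^*$ then gives, for $0<a\le1$,
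$$D(\boldsymbol\gamma)\ge L\,G(a)\,\frac{\|\boldsymbol\gamma-\boldsymbol\gamma^*\|}{\Gamma a}\quad\text{whenever }\|\boldsymbol\gamma-\boldsymbol\gamma^*\|\ge\Gamma a.\tag{3}$$

If $G(y)=y^\kappa$ with $\kappa\ge1$, we say that the network *has exponent $\kappa$*. This just means that $D(\boldsymbol\gamma)\ge c\|\boldsymbol\gamma-\boldsymbol\gamma^*\|^\kappa$ near $\boldsymbol\gamma^*$. Exponent 1 is the locally polyhedral case of [7], and exponent 2 corresponds to its locally smooth case.

Every network with a unique maximizer has some growth function. To see this, let $D_0(y)>0$ be the minimum of $D$ at distance $\Gamma y$ from $\boldsymbol\gamma^*$. Then $D_0(y)/y$ is nondecreasing. Hence $\int_0^yD_0(s)s^{-1}ds$ is at most $D_0(y)$ and is a multiple of a growth function.

### B. The Recursion

Fix $G$, $\theta\in(0,1]$ and $V\ge1$. Set $y_n=1$ for integers $n\le0$. For $n=1,2,\dots$, let $y_n$ be the smallest $y\in[0,1]$ such that
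$$y+\theta\big(G(y)+1/V\big)\ge\mathbb E\,y_{n-R}.\tag{4}$$
Define
$$\Lambda=\Lambda_\theta(V)=\min\{n:y_n=0\}.$$

**Lemma 1.**

(a) The sequence $y_n$ is nonincreasing. For all integers $n$,
$$\mathbb E[y_{n-R}-y_n]\le\theta\big(G(y_n)+1/V\big),\tag{5}$$
with equality for $1\le n<\Lambda$.

(b) Let $z_n\ge0$, with $z_n\ge1$ for $n\le0$. If $z$ satisfies (5) at every $n$ with $z_n<1$, then $y_n\le z_n$ for all $n$.

(c) $VG^{-1}(1/V)/(2\theta)\le\Lambda\le1+\overline RV/\theta$, and $\Lambda_\theta(V)=o(V)$.

*Proof.* Monotonicity and (b) follow by induction, since the smallest solution of (4) is nondecreasing in the right side. When that solution is positive, continuity forces equality. This proves (a) and (b).

Since $R\ge1$, the right side of (5) bounds $y_{n-1}-y_n$. With $a=G^{-1}(1/V)$, it follows that $\min(y_{n-1},a)-\min(y_n,a)\le2\theta/V$. Summing over $1\le n\le\Lambda$ gives the lower bound in (c).

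For $N\ge0$, summing the equalities in (5) and telescoping gives
$$\theta\sum_{N<n<\Lambda}\big(G(y_n)+1/V\big)\le\mathbb E[R\,y_{N+1-R}].$$
The case $N=0$ gives the upper bound in (c). It also gives $\theta nG(y_n)\le\overline R$, so $y_n\to0$ uniformly in $V$. By dominated convergence, $\mathbb E[R\,y_{N+1-R}]\to0$ as $N\to\infty$, uniformly in $V$. Since $\Lambda\le N+1+(V/\theta)\,\mathbb E[R\,y_{N+1-R}]$, we get $\Lambda=o(V)$. ∎

For power-law growth, $\Lambda$ has a closed form. For $V\ge e$, with $m$ and $i$ ranging over integers, define
$$F_1(V)=\max_{1\le m\le\log V}\ m\,\tau(V^{1/m}),\tag{6}$$
$$F_\kappa(V)=V^{1-1/\kappa}+\sum_{i:\ 1\le2^i\le\log V}\tau\big(V^{1-(1-2^{-i})/\kappa}\big),\qquad\kappa>1.\tag{7}$$

**Theorem 1.** Let $G(y)=y^\kappa$ with $\kappa\ge1$, and fix $\theta\in(0,1]$. For all large $V$,
$$c\,F_\kappa(V)\le\Lambda_\theta(V)\le C\,F_\kappa(CV).$$

The proof is in Appendix A. The maximum in (6) is over the number of long excursions that act together. It resembles Latała's moment formula for independent sums [15].

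### C. The Algorithm

For a network with growth $G$, put
$$K_0=2\delta r\big[\Gamma(1+\overline R)+2\delta\overline R\,\big],\qquad\theta=\min\{1,\ 1/K_0,\ L/(2K_0)\}.\tag{8}$$
Compute $y_n$ and $\Lambda$ for this $\theta$. For real $x$, define the weights
$$w_j(x)=\big[\gamma_j^*-\Gamma y_{\lfloor x/\delta\rfloor}\big]^++\frac\theta V[x-\delta\Lambda]^+ .$$
Each $w_j$ is nondecreasing and vanishes for $x<\delta$.

*Tapered QLA:* In slot $t$, pick $x\in\mathcal X^{(S(t))}$ to minimize
$$f(S(t),x)+\sum_jw_j(q_j(t))\big[A_j(S(t),x)-\mu_j(S(t),x)\big].$$

QLA is the same rule with $w_j(x)=x/V$. Here the weight includes the offset $\gamma_j^*$, which is tapered to zero as the queue empties. No packets are discarded.

## V. The Optimal Tradeoff under Markovian Dynamics

**Theorem 2.** Fix a chain as in Section III-A and a growth function $G$.

(a) In every network with growth $G$, with $\theta$ given by (8), Tapered QLA achieves
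$$f_{av}\le f^*+1/V,\qquad\overline q\le C\Lambda_\theta(V)\qquad\text{for all }V\ge1.$$

(b) For every $\theta\in(0,1]$, there is a one-queue network with growth $G$ that has the following property for all $V\ge1$. Every causal policy with $f_{av}\le f^*+1/V$ and discard rate at most $1/V$ has
$$\overline q\ge\big(\Lambda_\theta(V)-1\big)/\overline T .$$
If $G(y)=y$, this network needs at most two actions per state.

Thus each upper bound in (a) is matched in (b) by a network with the same chain and the same growth. The theorem describes the worst network for each chain, and a particular network may be easier. Unlike QLA, Tapered QLA uses $\boldsymbol\gamma^*$, the growth parameters and the law of $T$. The lower bound allows all of this knowledge.

*Proof.*

**(Part A: Proof of Utility)** Let $\Phi(\boldsymbol q)=\sum_j\int_0^{q_j}w_j(x)\,dx$ and $\boldsymbol w(\boldsymbol q)=(w_j(q_j))_j$. Define
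$$\Delta(\boldsymbol q,i)=\sum_j\big[w_j(q_j+i\delta)-w_j(q_j-i\delta)\big].$$
This bounds the change of the weights over $i$ slots. We first show that
$$2\delta\,\mathbb E\,\Delta(\boldsymbol q,R)\le\tfrac12D(\boldsymbol w(\boldsymbol q))+1/V.\tag{9}$$

Fix $j$ and put $z_n=\min(y_n,\gamma_j^*/\Gamma)$. This sequence also satisfies (5). Indeed, its left side is zero if $y_n\ge\gamma_j^*/\Gamma$. Otherwise $z_n=y_n$ and $z_{n-R}\le y_{n-R}$. For $m>n$ we therefore have
$$z_{m-1}-z_m\le\theta(G(z_m)+1/V)\le\theta(G(z_n)+1/V).$$
Adding the moves in the two directions gives
$$\mathbb E[z_{n-R}-z_{n+R}]\le\theta(1+\overline R)\big(G(z_n)+1/V\big).$$

Take $n=\lfloor q_j/\delta\rfloor$. Since $z_n=0$ when $q_j\ge\delta\Lambda$,
$$|w_j(q_j)-\gamma_j^*|=\Gamma z_n+\frac\theta V[q_j-\delta\Lambda]^+ .\tag{10}$$
By (3) and (10), $G(z_n)\le D(\boldsymbol w(\boldsymbol q))/L$. The $j$-th term of $\Delta(\boldsymbol q,i)$ is at most $\Gamma(z_{n-i}-z_{n+i})+2\theta\delta i/V$. So the left side of (9) is at most $\theta K_0\big(D(\boldsymbol w(\boldsymbol q))/L+1/V\big)$, and (8) gives (9).

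Now consider the cycle that starts at $t_k$, and write $\boldsymbol q=\boldsymbol q(t_k)$. Let $t=t_k+i-1$ with $1\le i\le T_k$. Both $q_j(t)$ and $q_j(t+1)$ are within $i\delta$ of $q_j$. Hence
$$\Phi(\boldsymbol q(t+1))-\Phi(\boldsymbol q(t))\le\sum_jw_j(q_j(t))\,[q_j(t+1)-q_j(t)]+\delta\Delta(\boldsymbol q,i).$$
We may replace $q_j(t+1)-q_j(t)$ by $A_j(t)-\mu_j(t)$. The two are equal if $q_j(t)\ge\delta$, and the weight is zero otherwise. The choice of action and the Lipschitz property of $g_s$ now give
$$f(t)+\Phi(\boldsymbol q(t+1))-\Phi(\boldsymbol q(t))\le g_{S(t)}(\boldsymbol w(\boldsymbol q))+2\delta\Delta(\boldsymbol q,i).$$

Sum over the cycle and condition on the history at $t_k$. The right side has mean
$$\overline T\big[g(\boldsymbol w(\boldsymbol q))+2\delta\,\mathbb E\,\Delta(\boldsymbol q,R)\big].$$
Apply (9) and sum over $k<K$. With $D_k=\mathbb E\,D(\boldsymbol w(\boldsymbol q(t_k)))$, we obtain
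$$\mathbb E\,\Phi(\boldsymbol q(t_K))+\mathbb E\sum_{t=t_0}^{t_K-1}f(t)+\frac{\overline T}2\sum_{k<K}D_k\le K\overline T\Big(f^*+\frac1V\Big)+\mathbb E\,\Phi(\boldsymbol q(t_0)).\tag{11}$$
All terms are finite, since $q_j(t)\le\delta t$, $\Phi$ grows at most quadratically, and $\mathbb E\,t_K^2<\infty$.

For a horizon $n$, take $K=\lfloor n/\overline T\rfloor$. Then $\mathbb E|t_K-n|=O(\sqrt n)$. Since $|f|\le\delta$, (11) gives $\sum_{t<n}\mathbb Ef(t)\le n(f^*+1/V)+O(\sqrt n)$. This proves the cost bound.

**(Part B: Proof of Backlog)** In every slot,
$$f(t)\ge g_{S(t)}(\boldsymbol\gamma^*)-\sum_j\gamma_j^*[A_j(t)-\mu_j(t)].$$
Also $A_j(t)-\mu_j(t)\le q_j(t+1)-q_j(t)$. Therefore
$$\mathbb E\sum_{t=t_0}^{t_K-1}f(t)\ge K\overline Tf^*-\sum_j\gamma_j^*\,\mathbb E\,q_j(t_K).$$
Insert this in (11) and use $\Phi(\boldsymbol q)\ge\sum_j\gamma_j^*(q_j-\delta\Lambda)$. The terms in $q_j(t_K)$ cancel, leaving
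$$\limsup_{K\to\infty}\frac1K\sum_{k<K}D_k\le\frac2V.\tag{12}$$

Let $a=G^{-1}(1/V)$. By (3), every $\boldsymbol\gamma\succeq\mathbf 0$ satisfies $\|\boldsymbol\gamma-\boldsymbol\gamma^*\|\le\Gamma a(1+VD(\boldsymbol\gamma)/L)$. Lemma 1(c) gives $aV/\theta\le2\Lambda$. Together with (10), these imply
$$\mathbb E\,q_j(t_k)\le\delta\Lambda+2\Gamma\Lambda(1+VD_k/L).$$
Since $t_K\ge K$,
$$\sum_{t<K}\mathbb E\,q_j(t)\le\delta\,\mathbb E\,t_0^2+\overline T\sum_{k<K}\big(\mathbb E\,q_j(t_k)+\delta\overline R\big).$$
Dividing by $K$ and using (12), we get
$$\overline q\le r\overline T\big[\delta\Lambda+2\Gamma\Lambda(1+2/L)+\delta\overline R\,\big].$$
As $\Lambda\ge1$, this proves (a).

**(Part C: Proof of the Lower Bound)** Define
$$m=\lfloor\overline T\rfloor+1,\quad p=\Pr\{T\ge m\},\quad b=\frac{m-\overline T}2,\quad h=\frac b{m+1},\quad\sigma=\theta hp\overline T .$$
Here $0<b\le1/2$, and $p>0$ because $T$ is not constant. Every integer $i\ge1$ satisfies $\overline T+b+(i+1)h\le\max(m,i)$. Hence
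$$\Pr\{T\ge\overline T+b+(i+1)h\}\ge p\Pr\{T\ge i\}=p\overline T\Pr\{R=i\}.\tag{13}$$
Let $\beta=\min\{\sigma,\ b/\mathrm{Lip}(G)\}$ and $Z=3\overline T/\sigma$, and set
$$\varphi(u)=\max_{0\le y\le1}\{|u|y-\beta G(y)\}\ge0 .$$

*The network.* There is one queue, with service $Z$ in every slot. Outside $s_1$ there are no arrivals and no cost. In state $s_1$, the controller picks $u\in[-b,b]$, admits $Z(\overline T+u)$ packets, and pays $Z(1-u+\varphi(u))$. Any fixed $u<0$ gives slackness. The dual function is
$$g(\gamma)=\frac Z{\overline T}\Big(1-\max_u\{(1-\gamma)u-\varphi(u)\}\Big).$$

The maximum is zero at $\gamma=1$. If $v=|1-\gamma|\le1$, take $u$ with the sign of $1-\gamma$ and with $|u|$ a one-sided derivative of $\beta G$ at $v$. Then $|u|\le b$ and $\varphi(u)=|u|v-\beta G(v)$, so the maximum is at least $\beta G(v)$. Thus the network has growth $G$, with $\gamma^*=\Gamma=1$ and $f^*=Z/\overline T$. If $G(y)=y$, the same conclusions hold with only the two actions $u=\pm\beta$.

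*A one-cycle inequality.* For real $x$, put
$$\psi(x)=y_{\lfloor x/h\rfloor+1},\qquad\Psi(x)=\int_0^x(1-\psi(s))\,ds .$$
The function $\Psi$ is convex, nondecreasing, 1-Lipschitz, and zero for $x\le0$. Let $\ell=h(\Lambda-1)$. We may assume $\ell>0$, since otherwise (b) is trivial. For $x\ge0$ and $|u|\le b$, set $X=x+u+\overline T-T$. We claim that
$$-u+\varphi(u)+\mathbb E\,\Psi(X)-\Psi(x)\ge\frac\sigma V\,\mathbf 1\{x<\ell\}.\tag{14}$$

Let $n=\lfloor x/h\rfloor+1$. Since $\psi$ is nonincreasing,
$$\Psi(X)-\Psi(x)-(1-y_n)(X-x)\ge\int_0^\infty\mathbf 1\{s\le x-X\}\,[\psi(x-s)-y_n]\,ds .$$
The integrand is nonnegative, and $\psi(x-s)\ge y_{n-i}$ for $s\in[ih,(i+1)h)$. Also $x-X\ge T-\overline T-b$. By (13), the integral has mean at least $hp\overline T\,\mathbb E[y_{n-R}-y_n]$.

We have $\mathbb E[X-x]=u$ and $\varphi(u)-uy_n\ge-\beta G(y_n)$. So the left side of (14) is at least
$$-\beta G(y_n)+hp\overline T\,\mathbb E[y_{n-R}-y_n].$$
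If $x<\ell$, then $1\le n<\Lambda$, and the equality in (5) makes this $(\sigma-\beta)G(y_n)+\sigma/V$. If $x\ge\ell$, then $y_n=0$ and the expression is nonnegative. This proves (14).

*Averaging.* Fix a policy as in (b), with $\overline q<\infty$. Let $u_k$ be its action at $t_k$, let $d_k$ be the amount it discards in cycle $k$, and put $x_k=[q(t_k)/Z-1]^+$. The dynamics give
$$x_{k+1}\ge x_k+u_k+\overline T-T_k-d_k/Z .$$
By causality, $T_k$ is independent of the history $\mathcal H_k$ up to and including the choice of $u_k$. Apply (14), the monotonicity and Lipschitz property of $\Psi$, and $\mathbf 1\{x_k<\ell\}\ge1-q(t_k)/(Z\ell)$. This gives
$$\mathbb E\big[f(t_k)+d_k+Z\Psi(x_{k+1})-Z\Psi(x_k)\,\big|\,\mathcal H_k\big]\ge Z+\frac{Z\sigma}V-\frac{\sigma\,q(t_k)}{V\ell}.$$

Fix a horizon $n$, and let $N$ be the number of visits to $s_1$ before slot $n$. Multiply by the $\mathcal H_k$-measurable indicator of $\{t_k<n\}$, sum over $k$, and take expectations. There are no arrivals in slots $n,\dots,t_N-1$. So the discards in those slots and $Z\Psi(x_N)$ total at most $q(n)$. We obtain
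$$\sum_{t<n}\mathbb E[f(t)+d(t)]+\mathbb E\,q(n)\ge\Big(Z+\frac{Z\sigma}V\Big)\mathbb EN-\frac\sigma{V\ell}\sum_{t<n}\mathbb E\,q(t).$$

Since $\overline q<\infty$, we have $\mathbb E\,q(n)/n\to0$ along a subsequence. Also $\mathbb EN/n\to1/\overline T$. Dividing by $n$ along this subsequence yields
$$f^*+\frac2V\ge f^*+\frac3V-\frac{\sigma\overline q}{V\ell}.$$
Hence $\overline q\ge\ell/\sigma=(\Lambda-1)/(\theta p\overline T)\ge(\Lambda-1)/\overline T$. ∎

Since $F_\kappa(V)\to\infty$, Theorems 1 and 2 give the tradeoff in closed form.

**Corollary 1.** Fix a chain as in Section III-A and $\kappa\ge1$. Every network with exponent $\kappa$ has $Q^*(V)\le CF_\kappa(CV)$ for large $V$. Some one-queue network with exponent $\kappa$ has $Q^*(V)\ge cF_\kappa(V)$ for large $V$, even if discarding at rate $1/V$ is allowed.

## VI. How Far the $O(V)$ Bound Can Be Improved

Separating the first term in (6) or (7) gives, for every $\kappa\ge1$,
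$$\max\{V^{1-1/\kappa},\tau(V)\}\le F_\kappa(V)\le V^{1-1/\kappa}+\tau(V)+\tau\big(V^{1-1/(2\kappa)}\big)\log V.\tag{15}$$

Our examples specify only a law for $T$, with $0<\Pr\{T=1\}<1$ and $\mathbb E\,T^2<\infty$. Such a law is realized by the chain that moves from $n$ to $s_1=1$ with probability $\Pr\{T=n\mid T\ge n\}$, and to $n+1$ otherwise. This chain meets the conditions of Section III-A. With it, the network of Part C is flow control for an ON/OFF source on a constant-rate link.

### A. What the Second Moment Guarantees

**Corollary 2.**

(a) Under Assumption 1, every network with a unique dual maximizer has $Q^*(V)=o(V)$.

(b) Let $\kappa\ge1$, and let $B$ be positive and nondecreasing. There exist a chain as in Section III-A and a network with exponent $\kappa$ such that $Q^*(V)\ge cB(V)$ for all large $V$, if and only if
$$\int_1^\infty B(V)\,V^{-2}\,dV<\infty .$$

(c) For every positive $B(V)=o(V)$, there exist such a chain and a locally polyhedral network, with one queue and two actions, for which $Q^*(V)/B(V)$ is unbounded.

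*Proof.* Part (a) follows from Theorem 2(a) and Lemma 1(c).

For (b), the quantile formula for a mean gives $\int_1^\infty\tau(v)v^{-2}dv=\overline R$. By (1) and (15), $F_\kappa(V)V^{-2}$ is integrable at infinity. Corollary 1 then gives necessity.

For sufficiency, put $J_i=\lceil B(2^{i+2})\rceil$ for $i\ge2$, so that $\sum_i2^{-i}J_i<\infty$. Give $T$ mass $2^{-i}/J_i$ at $2J_i$ for each $i$, adding masses if values repeat. Put the remaining mass at 1. Then $\mathbb E\,T^2<\infty$, $\overline T\le2$, and
$$\Pr\{R>J_i\}=\mathbb E[T-J_i]^+/\overline T\ge2^{-i-1}.$$
For $2^{i+1}<V\le2^{i+2}$, this gives $\tau(V)>J_i\ge B(V)$. Now use (15) and Corollary 1.

For (c), choose $1\le V_i\uparrow\infty$ with $iB(V_i)\le2^{-i}V_i$. Apply the construction in (b), with $\kappa=1$, to the function $1+\sum_{i:V_i\le V}iB(V_i)$. ∎

For example, a locally polyhedral network can require backlog of order $V/\log^2V$ at every large $V$. It cannot require order $V/\log V$ at every large $V$.

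### B. When the Classical Laws Hold

**Corollary 3.** Fix a chain as in Section III-A.

(a) Let $\alpha>0$. All networks with exponent $\kappa$ have $Q^*(V)=O(V^\alpha)$ if and only if $\alpha\ge1-1/\kappa$ and $\Pr\{T>n\}=O(n^{-1-1/\alpha})$.

(b) Let $a\ge1$. All locally polyhedral networks have $Q^*(V)=O(\log^aV)$ if and only if $\Pr\{T>n\}\le C\exp(-cn^{1/a})$ for some $c,C>0$.

The conditions remain necessary if the cost gap and the discard rate are both allowed to be $O(1/V)$.

*Proof.* Replacing $V$ by $CV$ does not change the order of $V^\alpha$ or $\log^aV$. By Corollary 1, each backlog statement is therefore equivalent to the same bound on $F_\kappa$. Next,
$$n\Pr\{T>2n\}\le\sum_{k\ge n}\Pr\{T>k\}=\overline T\Pr\{R>n\}.$$
So the two tail conditions are equivalent to $\tau(v)=O(v^\alpha)$ and $\tau(v)=O(\log^av)$, respectively. Part (a) and the necessity in (b) now follow from (15). If $\tau(v)\le C\log^av$ for $v\ge e$, then $F_1(V)\le C\max_m m^{1-a}\log^aV=C\log^aV$. ∎

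Thus the square-root law needs exactly a tail $O(n^{-3})$. The $O(\log^2V)$ tradeoff stated in [1] is achievable in all locally polyhedral networks exactly when the tail is $O(e^{-c\sqrt n})$. Finite chains meet both conditions. If $\Pr\{T>n\}=\Theta(n^{-\nu})$ with $\nu>2$, then (15) shows that the worst-case backlog is
$$\Theta\big(V^{\max\{1-1/\kappa,\ 1/(\nu-1)\}}\big).$$

### C. Memory and Curvature Interact

The last formula is the larger of a curvature term and a memory term. For general chains, such a maximum is not the right answer.

**Corollary 4.** There are a chain as in Section III-A and a sequence $V_j\to\infty$ with the following properties. Every locally polyhedral network has $Q^*(V_j)=O(\sqrt{V_j})$. Some network with exponent 2 has $Q^*(V_j)\ge c\sqrt{V_j}\log\log V_j$ for large $j$.

*Proof.* For $j\ge2$, let $J_j=2^{4^j}$ and $V_j=J_j^2$. Give $T$ mass $2^{-j}J_j^{-2}$ at $2J_j$, and put the remaining mass at 1. Then $\mathbb E\,T^2<\infty$, $\overline T\le2$, and
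$$\Pr\{R>J_j\}\ge2^{-j-1}/J_j,\qquad\Pr\{R>2J_j\}\le J_j^{-4}.$$

For fixed $C$ and large $j$, we have $\tau(CV_j)\le2J_j$. So the terms of $F_1(CV_j)$ with $m\le3$ are at most $6J_j$. By (1), the others are at most $\overline R(CV_j)^{1/4}\log(CV_j)=o(J_j)$.

For $0\le i\le j$, we have $J_j^{2^{-i}}>2^{j+1}$, and hence $\tau(J_j^{1+2^{-i}})>J_j$. These are terms of (7) with $\kappa=2$, so $F_2(V_j)\ge jJ_j$. Since $\log\log V_j=\Theta(j)$, Corollary 1 gives both claims. ∎

## Appendix A: Proof of Theorem 1

For the lower bounds, we step backward from $n=\Lambda$ and check that the sequence stays below 1. For the upper bounds, we build comparison sequences for Lemma 1(b).

Write $\varepsilon=1/V$. By (1), (5) and $\theta\le1$,
$$y_{n-\tau(v)}\le y_n+v\,(y_n^\kappa+\varepsilon)\qquad\text{for all }n\text{ and all }v\ge1.\tag{16}$$
At $n=\Lambda$, (5) gives $\Pr\{R\ge\Lambda\}\le\varepsilon$. Hence
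$$\Lambda\ge\tau(V).\tag{17}$$

**Claim 1.** If $\kappa=1$ and $V\ge e$, then $F_1(V)/3\le\Lambda\le1+(16/\theta)F_1(2V/\theta)$.

*Proof.* Let $2\le m\le\log V$ and $v=V^{1/m}\ge e$. By (16), a backward step of length $\tau(v)$ multiplies $y_n+\varepsilon$ by at most $1+v\le v^2$. After $\lfloor m/2\rfloor$ steps from $n=\Lambda$, we have $y_n+\varepsilon\le v^m\varepsilon=1$, so $n$ is still positive. Thus $\Lambda>\lfloor m/2\rfloor\tau(v)\ge m\tau(v)/3$. The case $m=1$ is (17).

For the upper bound, put $W=2V/\theta$, $H=\log W$ and $M=2F_1(W)/H$. For $1\le u\le H$, the integer $m=\lfloor H/u\rfloor$ satisfies $m\ge H/(2u)$ and $W^{1/m}\ge e^u$. Hence $\tau(e^u)\le F_1(W)/m\le Mu$.

Let $R'=R\,\mathbf 1\{R\le\tau(W)\}$, which is at most $MH$. Then $\Pr\{R'>Mu\}\le e^{-u}$ for all $u\ge1$. So $R'/M$ is stochastically dominated by 1 plus a unit exponential variable. With $s=\theta/4$,
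$$\mathbb E\,e^{sR'/M}\le\frac{e^s}{1-s}\le\frac1{1-2s}\le1+\theta .$$

Set $\zeta_n=2e^{-sn/M}$ and $z_n=\min\{1,[\zeta_n-\varepsilon/2]^+\}$. Then $z_n=1$ for $n\le0$. If $z_n<1$, then $\zeta_n\le z_n+\varepsilon/2$, and
$$\mathbb E[z_{n-R}-z_n]\le\Pr\{R>\tau(W)\}+\mathbb E[\zeta_{n-R'}-\zeta_n]\le\frac{\theta\varepsilon}2+\theta\zeta_n\le\theta(z_n+\varepsilon).$$
So Lemma 1(b) applies. Finally, $z_n=0$ for $n\ge(M/s)\log(4V)$, and $\log(4V)\le2H$. ∎

Now let $\kappa>1$ and $\log V\ge\kappa$. Put $U=V^{1-1/\kappa}$ and $a=V^{-1/\kappa}$, so that $a=\varepsilon U$. For $\lambda>1$, let $v_i=\lambda^{-i}(\log V)/\kappa$, and let $I$ be the last index with $v_I\ge1$. Note that $ae^{v_0}=1$ and $Ue^{v_0}=V$. Define
$$\Sigma_\lambda(V)=\sum_{i=0}^I\tau(Ue^{v_i}).$$

The sum in (7) has the same form, with ratio 2 and cutoff $1/\kappa$ in place of $\lambda$ and 1. The two geometric grids share their top point and have constant cutoffs. Map each point of either grid to the smallest point of the other that is at least as large. This map has boundedly many preimages per point, and $\tau$ is nondecreasing. Hence, for each fixed $\lambda$,
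$$cF_\kappa(V)\le U+\Sigma_\lambda(V)\le CF_\kappa(V).\tag{18}$$

**Claim 2.** If $\kappa>1$, then $\Lambda\ge cF_\kappa(V)$.

*Proof.* Suppose that $y_n\le ae^s$ with $s\ge0$, and let $v\ge1$. By (16),
$$y_{n-\tau(Ue^v)}\le ae^s+ae^v(e^{\kappa s}+1)\le3ae^{\kappa s+v}\le ae^{\kappa s+3v}.$$
Take $\lambda=4\kappa$. A backward step of length $\tau(Ue^{v_i})$ then turns the bound $ae^{4v_{i+1}}$ into $ae^{4v_i}$.

Start at $n=\Lambda$ and take these steps for $i=I,I-1,\dots,1$. The final value is at most $ae^{4v_1}=ae^{v_0/\kappa}<1$, so the final index is positive. Thus $\Lambda>\sum_{i=1}^I\tau(Ue^{v_i})$. The term $i=0$ is at most $\Lambda$ by (17), and $U\le2\Lambda$ by Lemma 1(c). Now apply (18). ∎

**Claim 3.** If $\kappa>1$, then $\Lambda\le CF_\kappa(CV)$.

*Proof.* Take $\lambda=\kappa^{1/4}$, $\rho=\lambda-1$ and $a_i=ae^{v_i}$. Since $v_{I-j}\ge\lambda^j$,
$$\sum_{i=0}^Ie^{-\rho v_i}\le C_\kappa:=\sum_{j\ge0}e^{-\rho\lambda^j}<\infty .$$
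Put $K=(1+\overline Re^\kappa C_\kappa)/\theta$. For $0\le i\le I$, define
$$\ell_i=KUe^{-\rho v_i}+\tau\big(KUe^{v_{[i-2]^+}}\big),\qquad x_0=0,\quad x_{i+1}=x_i+\ell_i .$$
Let $\chi_i$ equal 1 on $(-\infty,x_i]$, equal 0 on $[x_{i+1},\infty)$, and be linear in between. Set
$$z_n=\sum_{i=0}^Ia_i\chi_i(n).$$
Then $z_n\ge a_0=1$ for $n\le0$, and $z_n=0$ for $n\ge x_{I+1}$. Fix $n$, and let $E_i=a_i\,\mathbb E[\chi_i(n-R)-\chi_i(n)]$. We bound $E_i$ in two cases.

*Case 1: $i\le I-2$ and $n>x_{i+2}$.* Only values $R>\ell_{i+1}$ contribute. So
$$E_i\le a_i\Pr\{R>\ell_{i+1}\}\le\frac\varepsilon K\,e^{v_i-v_{[i-1]^+}} .$$
This bound is $\varepsilon/K$ for $i=0$, and $(\varepsilon/K)e^{-\rho v_i}$ for $i\ge1$.

*Case 2: all other $i$.* If $i\le I-2$, then $n\le x_{i+2}$, so $z_n\ge a_{i+2}$. If $i\ge I-1$, then $v_{i+2}<1$. Either way,
$$\varepsilon e^{\lambda^2v_i}=a_{i+2}^\kappa\le e^\kappa(z_n^\kappa+\varepsilon).$$
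The slope of $\chi_i$ is at most $1/\ell_i$ in magnitude, and $\lambda^2-\lambda\ge\rho$. Hence
$$E_i\le\frac{a_i\overline R}{\ell_i}\le\frac{\overline R}K\,\varepsilon e^{\lambda v_i}\le\frac{\overline Re^\kappa}K\,e^{-\rho v_i}(z_n^\kappa+\varepsilon).$$

Summing over $i$ in both cases gives
$$\mathbb E[z_{n-R}-z_n]\le\frac{1+\overline Re^\kappa C_\kappa}K\,(z_n^\kappa+\varepsilon)=\theta(z_n^\kappa+\varepsilon).$$
By Lemma 1(b),
$$\Lambda\le1+x_{I+1}\le1+KC_\kappa U+3\sum_{i=0}^I\tau(KUe^{v_i}).$$
Replacing $V$ by $V'=K^{\kappa/(\kappa-1)}V$ replaces $U$ by $KU$ and increases every $v_i$. So the last sum is at most $\Sigma_\lambda(V')$, and (18) gives the claim. ∎

Claims 1, 2 and 3 together prove Theorem 1.

## References

[1] L. Huang and M. J. Neely, "Max-Weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics," arXiv:1008.0200, 2010.

[2] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

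[3] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] M. J. Neely, "Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, 2006.

[5] V. B. Sukumaran, "On the tradeoff of average delay, average service cost, and average utility for single server queues with monotone policies," Ph.D. thesis, Indian Institute of Science, 2013, arXiv:1503.06382.

[6] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

[7] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795, 2009.

[8] L. Huang, S. Moeller, M. J. Neely, and B. Krishnamachari, "LIFO-Backpressure achieves near optimal utility-delay tradeoff," arXiv:1008.4895, 2010.

[9] P. R. Jelenković, "Subexponential loss rates in a GI/GI/1 queue with applications," *Queueing Systems*, vol. 33, 1999.

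[10] A. P. Zwart, "A fluid queue with a finite buffer and subexponential input," *Adv. Appl. Probab.*, vol. 32, 2000.

[11] M. G. Markakis, E. Modiano, and J. N. Tsitsiklis, "Max-Weight scheduling in queueing networks with heavy-tailed traffic," arXiv:1108.0370, 2011.

[12] S. Meyn, "Stability and asymptotic optimality of generalized MaxWeight policies," *SIAM J. Control Optim.*, vol. 47, 2009.

[13] J. M. George and J. M. Harrison, "Dynamic control of a queue with adjustable service rate," *Oper. Res.*, vol. 49, 2001.

[14] R. G. Gallager, *Discrete Stochastic Processes*. Kluwer, 1996.

[15] R. Latała, "Estimation of moments of sums of independent real random variables," *Ann. Probab.*, vol. 25, 1997.
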